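# Beyond Low Gain: Optimal Linear Feedback for Contracting Two-Time Scale Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a linear controller can steer an unknown contracting plant to the equilibrium of its reduced model. The plant is nonlinear with globally Lipschitz couplings, and only bounds on its contraction and Lipschitz constants are known. Let $\tau$ be its time constant, and let $\chi\ge3$ be the ratio of the coupling strength to the contraction rate of the reduced model. The low-gain integrator of singular perturbation theory and Online Feedback Optimization (OFO) cannot guarantee a rate above $2/(\tau\chi^2)$. We show that $O(\log\chi)$ washout filters per channel remove the square. If the reduced model contracts in the Euclidean norm, the best guaranteed rate of a strictly proper, finite-dimensional linear time-invariant (LTI) controller is $(\pi/2+o(1))/(\tau\chi\log\chi)$ as $\chi\to\infty$. Our design also has the optimal order of tracking error among these controllers. For arbitrary norms, the best dimension-independent rate of such a controller acting identically on each channel has order $1/(\tau\chi\log^2\chi)$. Finally, suppose that the disturbance is constant and the reduced model is only weakly contracting but has an equilibrium. Then one infinite bank of filters drives the state to the equilibrium set in every norm.

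## 1. Introduction

*Problem description and motivation.* A common way to regulate a stable plant is to integrate a measured signal $y$ that vanishes at the desired steady state. In OFO this signal is a gradient or a saddle-point vector field [5, 17]. For a small integrator gain, the loop is a two-time scale system and can be studied through its reduced model [21]. No dynamic model of the plant is needed.

The drawback is speed. A reduced model that is not a gradient flow may rotate, and the lag of the plant turns rotation into negative damping. The gain must then be proportional to the contraction rate of the reduced model, so the closed-loop rate is proportional to its square. This affects primal-dual methods with small regularization and equilibrium seeking in games. We determine how much of this loss is unavoidable for an LTI controller that has the same information as the integrator.

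*Literature review.* Contraction theory was applied to singular perturbations in [13] and to low-gain integral control in [23]. Our starting point is the framework of Cothren, Bullo, and Dall'Anese [11], in which the fast dynamics and the reduced model contract in arbitrary norms. That paper states a time-scale threshold independent of the reduced contraction rate. Such a threshold is available for gradient flows [16], but fails in general (Remark 4.10). The recent discrete-time threshold of Carnevale et al. [10, Thm. 1] is proportional to the reduced rate when that rate is small.

Time-scale separation can be dispensed with under a diagonal dominance condition [3], for order-preserving plants satisfying a small-gain condition [4], or with a dynamic model of a linear plant [24]. We assume none of these. Sampled-data schemes [2] let the plant settle between updates. They use a clock and lie outside the class for which we prove lower bounds.

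Several of our tools are classical. Geometrically spaced filters approximate fractional operators [22], and ours approximate Biot's model of hysteretic damping [6]. Anchors at many scales also occur in recursive regularization [1]. The Euclidean proof uses a symmetric, exponentially weighted Zames–Falb multiplier [14, 25], chosen in the spirit of Kaplan's Hilbert transform argument [18]. For other norms we adapt the modulus of continuity method of Kiselev, Nazarov, and Volberg [20]. The lower bounds draw on Bode's integral relations [7], conformal mapping for gain margins [19], and the necessity of small gain [12]. We are not aware of an earlier determination of the optimal rates below.

*Contributions.* We work under the global contraction and Lipschitz assumptions of Section 4, with $\chi\ge3$ when the reduced model is contracting.

- **Theorem 4.6** gives the optimal rate of strictly proper, finite-dimensional LTI controllers acting identically on each channel, as $\chi\to\infty$. It gives the sharp constant for the Euclidean norm and the sharp order for arbitrary norms.
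- **Theorems 4.7 and 4.8** construct the controllers and prove global tracking bounds under Lipschitz disturbances. The bounds do not depend on the dimension.
- **Theorem 4.9** treats weakly contracting reduced models with an equilibrium and a constant disturbance. Weak contraction was proposed as future work in [11].
- **Theorems 7.1 and 7.2** are the converse results. The Euclidean one also covers multivariable controllers and tracking errors.

The improvements are asymptotic in $\chi$. Numerical constants other than $\pi/2$ are not optimized.

*Organization.* Section 2 fixes notation, and Section 3 gives the motivating example. Section 4 states the main results, and Section 5 proves the performance guarantees. Section 6 returns to OFO. Section 7 proves the converse results, and Section 8 concludes.

## 2. Notation and Preliminaries

*a) Notation.* We write $\mathrm i$ for the imaginary unit, $*$ for convolution, and $a_+=\max\{a,0\}$. Logarithms are natural unless a base is shown. All spaces carrying $x$, $z$, and $w$ are finite-dimensional. Their norms may differ, and we omit subscripts on norms.

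*b) Contraction Theory.* One-sided Lipschitz constants $\operatorname{osLip}$ and log norms $\mu$ are as in [9]. A continuous field $F$ is *contracting* with rate $c>0$ if $\operatorname{osLip}F\le-c$, and *weakly contracting* if $\operatorname{osLip}F\le0$. In the Euclidean norm, $\operatorname{osLip}F\le-c$ means $\langle F(x)-F(x'),x-x'\rangle\le-c\|x-x'\|^2$. We use the following standard estimate [9, Ch. 3].

**(P1)** Let $\operatorname{osLip}F\le-c$ and $k\ge0$. If $\dot x=F(x)-kx+u$ and $\dot x'=F(x')-kx'+u'$, then almost everywhere
$$\tfrac{d}{dt}\|x-x'\|\le-(c+k)\|x-x'\|+\|u-u'\|.$$

A field contracting with rate $c$ has a unique zero. If the field is $\ell$-Lipschitz in a parameter, this zero is $(\ell/c)$-Lipschitz in it.

*c) Analytic Functions.* We also use the Poisson–Jensen inequality [15, Ch. II].

**(P2)** Let $s_0\in\mathbb R$ and $\rho>0$. If $h$ is analytic and $|h|\le1$ on $\operatorname{Re}s\ge s_0-\rho$, then $U=-\log|h|$ satisfies
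$$U(s_0)\ge\frac1\pi\int_{\mathbb R}\frac{\rho}{\rho^2+\nu^2}\,U(s_0-\rho+\mathrm i\nu)\,d\nu .$$

## 3. Constrained Feedback Optimization as a Two-Time Scale System

Consider the plant
$$\epsilon\dot z=Az+Bu+B_ww \tag{3.1}$$
with $A$ Hurwitz, and choose a norm in which $\mu(A)<0$. Let $z_{\rm eq}(u,w)$ be its steady state and $G=-A^{-1}B$. We wish to solve
$$\min_u\ \phi(u)+\psi(z_{\rm eq}(u,w))\quad\text{subject to}\quad C_oz_{\rm eq}(u,w)=0, \tag{3.2}$$
where $\phi$ and $\psi$ are convex with Lipschitz gradients. Put $x=(u,\lambda)$, where $\lambda$ is a multiplier. The primal-dual signal with regularization $\eta\ge0$ is
$$y=\begin{bmatrix}-\nabla\phi(u)-G^\top\nabla\psi(z)-G^\top C_o^\top\lambda-\eta u\\ C_oz-\eta\lambda\end{bmatrix}. \tag{3.3}$$
The usual controller integrates $y$.

Substituting $z_{\rm eq}$ for $z$ in (3.3) gives a field with Euclidean one-sided Lipschitz constant at most $-\eta$. At its zero the constraint violation is $\eta\lambda$, so accuracy calls for small $\eta$. The relevant regime is therefore that of a rotating, barely contracting reduced model.

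## 4. Optimal Linear Feedback via Contraction Theory

### 4.1. General Framework

We consider the plant
$$\epsilon\dot z=g(x,z,w),\qquad y=f(x,z,w), \tag{4.1}$$
with input $x\in\mathbb R^n$, measurement $y\in\mathbb R^n$, and unmeasured disturbance $w$. The vectors $x$ and $y$ carry the same norm. Closing the loop by $\dot x=y$ gives a two-time scale system of the type studied in [11].

**Assumption 4.1** (Contractivity of the fast dynamics). The map $g$ is continuous and $\operatorname{osLip}_zg\le-c_g<0$, uniformly in $x$ and $w$.

**Assumption 4.2** (Lipschitz interconnections). Uniformly in the other arguments, $f$ is Lipschitz in $x,z,w$ with constants $\ell_{f_x},\ell_{f_z},\ell_{f_w}$, and $g$ is Lipschitz in $x,w$ with constants $\ell_{g_x},\ell_{g_w}$. We take $\ell_{f_z},\ell_{g_x},\ell_{g_w}>0$.

Let $z^*(x,w)$ be the zero of $g(x,\cdot,w)$. The *reduced model* is $F(x,w)=f(x,z^*(x,w),w)$.

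**Assumption 4.3** (Contractivity of the reduced model). Uniformly in $w$, $\operatorname{osLip}_xF\le-c_f<0$.

**Assumption 4.4** (Disturbances). The signal $w$ is Lipschitz with constant $\bar w$.

Define
$$\tau=\frac{\epsilon}{c_g},\qquad \ell=\frac{\ell_{f_z}\ell_{g_x}}{c_g},\qquad \chi=\frac{\ell}{c_f},\qquad \ell_w=\max\Big\{\frac{\ell_{g_w}}{\ell_{g_x}},\frac{\ell_{f_w}}{\ell}\Big\},\qquad v=\tau\ell_w\bar w .$$
Measure time in units of $\tau$, and divide $g$ by $c_g$ and $f$ by $\ell$. Multiply the norms of $z$ and $w$ by $c_g/\ell_{g_x}$ and $\ell_w$, respectively. The assumptions then hold with
$$\epsilon=c_g=\ell_{f_z}=\ell_{f_w}=\ell_{g_x}=\ell_{g_w}=1,\qquad c_f=m:=1/\chi,\qquad \bar w=v. \tag{4.2}$$
We use these units unless stated otherwise. A rate $r$ corresponds to $r/\tau$ in the original time.

For $\chi\ge3$, let $\mathcal P(\chi)$ be the class of plants satisfying Assumptions 4.1–4.3 with (4.2). The dimensions, the norms, and $\ell_{f_x}$ are arbitrary. Let $\mathcal P_2(\chi)$ and $\mathcal P_\infty(\chi)$ be the subclasses in which $\mathbb R^n$ has the Euclidean norm and the maximum norm.

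Write $x^*_t$ for the zero of $F(\cdot,w(t))$, and put $z_t^*=z^*(x_t^*,w(t))$. The map $z^*$ is $1$-Lipschitz in each argument, so $t\mapsto x_t^*$ is $2\chi v$-Lipschitz.

**Definition 4.5** (Guaranteed rate). An *LTI controller* is a strictly proper real rational transfer matrix $K(s)$ from $y$ to $x$, of any order. It is *channelwise* if $K(s)=\mathsf k(s)I$ for one scalar function $\mathsf k$, used in every dimension. It has *rate* $r$ on a class of plants if there is a constant $C$ such that
$$\|x(t)-x^*_0\|\le Ce^{-rt}\big(\|x_0^*\|+\|z(0)-z_0^*\|\big)$$
for every plant in the class, every constant $w$, and every $z(0)$, with the controller initially at rest.

Let $r_{\rm all}(\chi)$, $r_2(\chi)$, and $r_\infty(\chi)$ be the suprema of the rates of channelwise LTI controllers on $\mathcal P(\chi)$, $\mathcal P_2(\chi)$, and $\mathcal P_\infty(\chi)$.

**Theorem 4.6** (Optimal rates).

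1. As $\chi\to\infty$,
$$r_2(\chi)=\frac{\pi/2+o(1)}{\chi\log\chi}.$$
No multivariable LTI controller has a larger asymptotic rate, even in a fixed dimension $n\ge2$.
2. There are absolute constants $c,C>0$ such that, for all large $\chi$,
$$\frac{c}{\chi\log^2\chi}\le r_{\rm all}(\chi)\le r_\infty(\chi)\le\frac{C}{\chi\log^2\chi}.$$
3. No integrator $\mathsf k(s)=k_0/s$ has a rate above $2/\chi^2$, even on the plants in $\mathcal P_2(\chi)$ with $\ell_{f_x}\le5$.

### 4.2. Washout Controllers

All our controllers have the form
$$\dot x=y-\sum_{j=1}^Jk_j(x-\xi_j),\qquad \dot\xi_j=a_j(x-\xi_j), \tag{4.3}$$
with $a_j,k_j>0$. They are channelwise, with $1/\mathsf k(s)=s\big(1+\sum_jk_j/(s+a_j)\big)$. By (P1), the plant is a causal map from $x$ to $y$ that is Lipschitz in the supremum norm. All closed loops below therefore have unique global solutions, by Picard iteration. Put
$$D_t=\|x(0)-x_t^*\|+\sup_j\|\xi_j(0)-x_t^*\|+\|z(0)-z_t^*\|.$$

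**Theorem 4.7** (Euclidean norm). Let $0<\delta\le1/10$, and set
$$\beta=\frac{1+2\delta}{(1-\delta)^2},\qquad \gamma=\frac{2\beta\delta}{\pi},\qquad J=\Big\lceil\frac{\log(\chi/\delta^3)}{\log(1+\delta)}\Big\rceil,$$
$$a_j=\frac{\delta(1+\delta)^{j-1}}{\chi},\qquad k_j=\gamma a_j,\qquad r=\frac1\chi\min\Big\{\frac{\delta^2}{4},\frac{(1-\delta)^2}{1+\gamma J}\Big\}.$$
For every plant in $\mathcal P_2(\chi)$, every $v$-Lipschitz disturbance, and every initial state,
$$\|x(t)-x_t^*\|+\|z(t)-z_t^*\|\le Ce^{-rt}(D_0+vt)+C_1\,\frac{\chi v}{r}. \tag{4.4}$$
Here $C$ depends only on $\delta$ and $\chi$, and $C_1$ only on $\delta$.

**Theorem 4.8** (Arbitrary norms). Set
$$\gamma=4000\log\chi,\qquad L=\gamma\chi,\qquad J=\lceil\log_2(4L)\rceil,$$
$$a_j=2^{-j},\qquad k_j=\gamma a_j,\qquad r=\frac1{8LJ}.$$
Then (4.4) holds for every plant in $\mathcal P(\chi)$, every $v$-Lipschitz disturbance, and every initial state. Here $C$ depends only on $\chi$, and $C_1$ is absolute.

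The asymptotic tracking errors are thus $O(v\chi^2\log\chi)$ and $O(v\chi^2\log^2\chi)$. By Theorem 7.1, the first order is optimal among LTI controllers, whereas an integrator incurs at least $v\chi^3/2$.

The design has a simple interpretation. At frequency $\nu$, the plant lag can create negative damping of size $|\nu|$. An integrator supplies no damping. The filters of Theorem 4.7 make $1/\mathsf k(s)$ resemble $\frac2\pi s\log(1/s)$, whose real part at $s=\mathrm i\nu$ is $|\nu|$. The logarithm is the inertia that accompanies this damping.

### 4.3. Weakly Contracting Reduced Models

**Theorem 4.9** (Convergence without a contraction rate). There are absolute constants $\gamma$ and $C$ with the following property. Let Assumptions 4.1 and 4.2 hold in the units (4.2), in arbitrary norms. Suppose that $w$ is constant and that $F$ is weakly contracting with a zero $x^*$. Use (4.3) with
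$$J=\infty,\qquad a_j=4^{-j},\qquad k_j=\gamma2^{-j},\qquad \xi_j(0)=x(0).$$
Omitting $w$, put $D=\|x(0)-x^*\|+\|z(0)-z^*(x^*)\|$. Then $\|x(t)-x^*\|\le CD$ and
$$\|F(x(t))\|+\|z(t)-z^*(x(t))\|\le C(1+\ell_{f_x})D\,\frac{\log(2+t)}{\sqrt{1+t}}.$$
In particular, the distance from $x(t)$ to the zero set of $F$ tends to zero.

No channelwise controller of finite order has this convergence property (Proposition 7.3).

**Remark 4.10** (Comparison with the threshold of [11]). Corollary 4.16 of [11] asserts convergence of the loop $\dot x=y$ whenever $\epsilon<c_g^2/(\ell_{g_x}\ell_{f_z})$. This needs an additional hypothesis. Identify $\mathbb R^2$ with $\mathbb C$ and take
$$\dot x=(\mathrm i-c)z,\qquad \epsilon\dot z=x-z.$$
The reduced rate is $c$, and the stated threshold is $(1+c^2)^{-1/2}$. However, $\epsilon s^2+s+c-\mathrm i$ has a root with positive real part whenever $\epsilon>c$. The proof in [11] differentiates the reduced field along the reduced motion where the actual motion is required. We use no theorem of [11].

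## 5. Proofs

We begin with a reduction common to Theorems 4.7 and 4.8. Put
$$k_\Sigma=\sum_jk_j,\qquad b_j=a_j-r,\qquad \kappa=m+k_\Sigma-r.$$
Both designs satisfy $r\le1/2$, $a_j>2r$, and
$$r\Big(1+\sum_j\frac{k_j}{a_j-2r}\Big)\le m-m_0. \tag{5.1}$$
In Theorem 4.7 this holds with $m_0=\delta m$, because $a_j-2r\ge(1-\delta)a_j$. In Theorem 4.8 it holds with $m_0=m/2$, because $a_j-2r\ge a_j/2$. Consequently,
$$\kappa-\sum_j\frac{k_ja_j}{b_j}=m-r\Big(1+\sum_j\frac{k_j}{b_j}\Big)\ge m_0. \tag{5.2}$$

Fix $T>0$, translate so that $x_T^*=0$, and put $F_T=F(\cdot,w(T))$. Extend $x$ by zero to negative times, and define
$$\bar\xi_j(t)=\int_0^\infty a_je^{-a_ju}x(t-u)\,du.$$
On $[0,T]$ the controller equation becomes
$$\dot x=F_T(x)-k_\Sigma x+\sum_jk_j\bar\xi_j+\mathsf e,\qquad \mathsf e=y-F_T(x)+\sum_jk_je^{-a_jt}\xi_j(0). \tag{5.3}$$
With $\mathsf e=0$, the differential equation also holds for $t<0$.

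**Lemma 5.1** (Bound on the plant transient). For $0\le t\le T$,
$$\|\mathsf e(t)\|\le(1+k_\Sigma)D_Te^{-2rt}+v\big(1+2(T-t)\big)+\int_0^\infty e^{-u}\|x(t)-x(t-u)\|\,du .$$

*Proof.* Fix $t$ and let $\bar z=z^*(x(t),w(T))$. Apply (P1) to the field $g(x(t),\cdot,w(T))$, which vanishes at $\bar z$. This gives
$$\|z(t)-\bar z\|\le e^{-t}\|z(0)-\bar z\|+\int_0^te^{-u}\big(\|x(t)-x(t-u)\|+v(T-t+u)\big)\,du .$$
We have $\|z(0)-\bar z\|\le D_T+\|x(t)\|$, and $e^{-t}\|x(t)\|$ is the part $u>t$ of the integral in the statement. Next, $\|y(t)-F_T(x(t))\|\le\|z(t)-\bar z\|+v(T-t)$. The initial filter states contribute at most $k_\Sigma D_Te^{-2rt}$. ∎

It suffices to prove, for every $T$, that
$$\|x(T)-x_T^*\|\le Ce^{-rT}D_T+C_1\chi v/r. \tag{5.4}$$
Indeed, $D_T\le D_0+7\chi vT$, which gives the bound on $x$ in (4.4). By (P1),
$$\|z(T)-z_T^*\|\le e^{-T}D_T+(1+2\chi)v+\int_0^Te^{-u}\|x(T-u)-x_{T-u}^*\|\,du,$$
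which gives the bound on $z$ after enlarging the constants.

### 5.1. Proof of Theorem 4.7

Set $\mathsf e=0$ for $t>T$, and continue $x$ as a solution of the differential equation in (5.3). A tilde denotes multiplication by $e^{rt}$. Let
$$Z(s)=m+s\Big(1+\sum_j\frac{k_j}{s+a_j}\Big).$$

*(a) A comparison system.* By (P1),
$$\tfrac d{dt}\|x\|\le-(m+k_\Sigma)\|x\|+\sum_jk_j\|\bar\xi_j\|+\|\mathsf e\|,\qquad \tfrac d{dt}\|\bar\xi_j\|\le a_j(\|x\|-\|\bar\xi_j\|).$$
The coefficient matrix is Metzler. Hence
$$\|x(t)\|\le\Gamma(t)\|x(0)\|+(\Gamma*\|\mathsf e\|)(t), \tag{5.5}$$
where $\Gamma$ is the impulse response of $1/Z$.

By (5.2), for some $r'>r$ the matrix maps the positive vector $\big(1,(a_j/(a_j-r'))_j\big)$ to a vector that is entrywise at most $-r'$ times it. Thus $\Gamma$, $x$, and $\bar\xi_j$ are $O(e^{-r't})$. So are $F_T(x)$ and $\dot x$, since $F_T$ is Lipschitz. This justifies all integrals below.

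*(b) The multiplier.* Define
$$\Pi(u)=\tfrac12\sum_jk_ja_je^{-b_j|u|},\qquad \mathcal M\tilde x=\kappa\tilde x-\Pi*\tilde x.$$
The Fourier symbol of $\mathcal M$ is
$$M(\nu)=\operatorname{Re}Z(\mathrm i\nu-r)=\kappa-\sum_j\frac{k_ja_jb_j}{b_j^2+\nu^2}\ \ge\ \delta m+\sum_j\frac{k_j\nu^2}{a_j^2+\nu^2},$$
where the inequality follows from (5.2).

Put $a_{J+1}=(1+\delta)a_J\ge\delta^{-2}$. We have $k_j=\frac{2\beta}\pi(a_{j+1}-a_j)$, $\delta m=a_1$, and $2\beta/\pi\le1$. Comparison with an integral gives
$$M(\nu)\ge\frac{2\beta}{\pi}\int_0^{\delta^{-2}}\frac{\nu^2\,da}{a^2+\nu^2}\ge\beta(1-\delta)\min\{|\nu|,1/\delta\}. \tag{5.6}$$
For $|\nu|\le1/\delta$ the last step uses $\arctan(1/\delta)\ge\pi/2-\delta$. For larger $|\nu|$ it uses monotonicity in $|\nu|$.

*(c) A bound on $X=\|\mathcal M\tilde x\|_{L^2}$.* The map $x\mapsto-F_T(x)-mx$ is monotone and vanishes at zero. Let $H(t)$ be its value at $x(t)$. Since $\Pi$ is even and nonnegative,
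$$0\le\tfrac12\iint\Pi(t-s)e^{r(t+s)}\langle H(t)-H(s),x(t)-x(s)\rangle\,dt\,ds=\Pi_r\langle\tilde H,\tilde x\rangle_{L^2}-\langle\tilde H,\Pi*\tilde x\rangle_{L^2},$$
where
$$\Pi_r=\int\Pi(u)e^{-ru}du=k_\Sigma+r\sum_j\frac{k_j}{a_j-2r}.$$
By (5.1), $\Pi_r\le\kappa$. Also $\langle\tilde H,\tilde x\rangle_{L^2}\ge0$. Therefore
$$\langle\tilde H,\mathcal M\tilde x\rangle_{L^2}\ge0. \tag{5.7}$$

For $t>0$, equation (5.3) reads
$$\dot{\tilde x}+\mathcal Z\tilde x+\tilde H=\tilde{\mathsf e},$$
where $\mathcal Z$ is the bounded causal convolution operator with symbol $Z(\mathrm i\nu-r)-\mathrm i\nu$. Pair this equation with $\mathcal M\tilde x$ on $(0,\infty)$.

Since $\mathcal Z\tilde x$ vanishes for $t<0$, Plancherel's theorem shows that the second term contributes $X^2$. The third is nonnegative by (5.7). The kernel $\Pi'$ is odd, so $\langle\tilde x,\Pi'*\tilde x\rangle_{L^2}=0$. Integration by parts then gives
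$$\int_0^\infty\langle\dot{\tilde x},\mathcal M\tilde x\rangle\,dt=-\tfrac\kappa2\|x(0)\|^2+\langle x(0),(\Pi*\tilde x)(0)\rangle .$$
Using $\|\tilde x\|_{L^2}\le X/(\delta m)$, we obtain
$$X^2\le\Big(\|\tilde{\mathsf e}\|_{L^2}+\frac{\|\Pi\|_{L^2}}{\delta m}\|x(0)\|\Big)X+\tfrac\kappa2\|x(0)\|^2.$$
Hence
$$X\le\|\tilde{\mathsf e}\|_{L^2}+C\|x(0)\|. \tag{5.8}$$

*(d) Closing the loop.* By (5.6) and $|1-e^{-\mathrm i\nu u}|\le\min\{u|\nu|,2\}$,
$$\|\tilde x-\tilde x(\cdot-u)\|_{L^2}\le\frac{u+2\delta}{\beta(1-\delta)}X.$$
Moreover, $e^{rt}(x(t)-x(t-u))=\tilde x(t)-e^{ru}\tilde x(t-u)$. By Minkowski's inequality, the integral in Lemma 5.1, multiplied by $e^{rt}$, has $L^2$ norm at most
$$\frac{1+2\delta}{\beta(1-\delta)}X+\frac r{1-r}\|\tilde x\|_{L^2}\le(1-\delta)X+\frac{2r}{\delta m}X\le\Big(1-\frac\delta2\Big)X.$$
The other two terms in that lemma contribute at most $CD_T+2ve^{rT}r^{-3/2}$. Together with (5.8), this yields
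$$\|\tilde{\mathsf e}\|_{L^2}\le CD_T+4\delta^{-1}ve^{rT}r^{-3/2}. \tag{5.9}$$

*(e) The pointwise bound.* We have
$$\operatorname{Im}Z(\mathrm i\nu-r)=\nu\Big(1+\sum_j\frac{k_ja_j}{b_j^2+\nu^2}\Big).$$
At least $(\log\chi)/(2\delta)$ indices satisfy $a_j\ge\sqrt m$. For $|\nu|\le\sqrt m$, each contributes at least $\gamma/2\ge\delta/\pi$ to the sum. Thus $|\operatorname{Im}Z|\ge|\nu|(\log\chi)/(2\pi)$ for these $\nu$. For all $\nu$, we have $|\operatorname{Im}Z|\ge|\nu|$ and $\operatorname{Re}Z\ge\delta m$. It follows that
$$\|\tilde\Gamma\|_{L^2}^2=\frac1{2\pi}\int\frac{d\nu}{|Z(\mathrm i\nu-r)|^2}\le\frac{\pi\chi}{\delta\log\chi}+\frac{\sqrt\chi}{\pi}\le C_\delta\chi^2r .$$
The last step uses $r\ge c_\delta/(\chi\log\chi)$. Apply the Cauchy–Schwarz inequality in (5.5) at $t=T$, and use (5.9). This proves (5.4). ∎

### 5.2. Proof of Theorem 4.8

A modulus of continuity replaces the multiplier. Let
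$$\omega(h)=1+h\log(1+L/h),\qquad h>0.$$
This function is increasing and concave, and $1\le\omega\le1+L$. Define the finite quantities
$$\Delta(h)=\sup_{t\le T}e^{r(t-h)}\|x(t)-x(t-h)\|,\qquad \Omega=\sup_{h>0}\frac{\Delta(h)}{\omega(h)},$$
$$E=\kappa\|x(0)\|+\sup_{t\le T}e^{rt}\|\mathsf e(t)\|.$$

*(a) Two bounds for each filter.* Put $S_j(h)=\sup_{t\le T}e^{r(t-h)}\|\bar\xi_j(t)-\bar\xi_j(t-h)\|$. The definition of $\bar\xi_j$ gives $S_j(h)\le(a_j/b_j)\Delta(h)$. By Jensen's inequality, it also gives
$$e^{rt}\|x(t)-\bar\xi_j(t)\|\le\Omega\int_0^\infty a_je^{-b_ju}\omega(u)\,du\le\Omega\,\frac{a_j}{b_j}\,\omega(1/b_j).$$
Integrating $\dot{\bar\xi}_j=a_j(x-\bar\xi_j)$ over $[t-h,t]$ yields a second bound. Together they read
$$S_j(h)\le\frac{a_j}{b_j}\min\big\{\Delta(h),\ \Omega a_jh\,\omega(1/b_j)\big\}. \tag{5.10}$$

*(b) Comparison with a time shift.* Apply (P1) to $x(t)$ and $x(t-h)$, using (5.3). Their difference is zero for $t<0$ and has jumps of size $\|x(0)\|$ at $t=0$ and $t=h$. Variation of constants gives
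$$\kappa\Delta(h)\le2E+\sum_jk_jS_j(h).$$
By (5.2) and (5.10), for each $j$,
$$m_0\Delta(h)+k_j\big(\Delta(h)-\Omega a_jh\,\omega(1/b_j)\big)_+\le2E. \tag{5.11}$$

*(c) The bound $\Omega\le64E/\gamma$.* If $h>L$, then (5.11) gives
$$\frac{\Delta(h)}{\omega(h)}\le\frac{4\chi E}{L\log2}\le\frac{6E}\gamma.$$

If $h\le L$, put $h_1=\max\{h,1\}$ and choose $j\le J$ with $1/(8h_1)<a_j\le1/(4h_1)$. Since $a_j=b_j+r$,
$$a_j\,\omega(1/b_j)\le a_j+\log(1+La_j)+rL.$$
Therefore
$$\omega(h)-a_jh\,\omega(1/b_j)\ge1-a_jh+h\Big(\log\frac{1+L/h}{1+La_j}-rL\Big)\ge\frac34+h\Big(\log\frac85-\frac18\Big)\ge\frac{h_1}4 .$$
As $k_j\ge\gamma/(8h_1)$, inequality (5.11) implies
$$\Delta(h)\le\Omega\,\omega(h)-\frac{h_1}4\Big(\Omega-\frac{64E}\gamma\Big).$$
If $\Omega>64E/\gamma$, the two cases bound $\Delta/\omega$ uniformly by a number smaller than $\Omega$. This contradicts the definition of $\Omega$.

*(d) Closing the loop.* For $\chi\ge3$ we have $\omega(1)\le12\log\chi$. By concavity, the integral in Lemma 5.1, multiplied by $e^{rt}$, is at most
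$$\Omega\int_0^\infty e^{-(1-r)u}\omega(u)\,du\le\frac{\Omega\,\omega(1)}{(1-r)^2}\le24\,\Omega\log\chi\le\frac E2 .$$
Also $e^{rt}(1+2(T-t))\le2e^{rT}/r$ for $t\le T$. Lemma 5.1 now gives $E\le CD_T+4ve^{rT}/r$.

Finally, let $R=\sup_{t\le T}e^{rt}\|x(t)\|$. Comparing $x$ with the zero solution in (5.3) gives $\kappa R\le E+R\sum_jk_ja_j/b_j$. By (5.2), $R\le2\chi E$, which proves (5.4). ∎

### 5.3. Proof of Theorem 4.9

Translate so that $x^*=0$, and take $\gamma\ge1$. In this proof, extend $x$ by the constant $x(0)$ to negative times. Then $\xi_j(t)=\int_0^\infty a_je^{-a_ju}x(t-u)\,du$. Put
$$\mathsf e=y-F(x),\quad d(t,h)=\|x(t)-x(t-h)\|,\quad \varphi(t)=(1+t)^{-1/2},\quad \omega(h)=\sqrt{1+h}.$$
For fixed $T$, define
$$R=\max_{[0,T]}\|x\|,\qquad E=\max_{[0,T]}\frac{\|\mathsf e\|}{\varphi},\qquad \Omega=\max_{0\le h\le t\le T}\frac{d(t,h)}{\varphi(t)\omega(h)}.$$
The bound $d(t,h)\le\Omega\varphi(t)\omega(h)$ also holds for $h>t$, since then $d(t,h)=d(t,t)$. The proof of Lemma 5.1 and Jensen's inequality give
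$$\|\mathsf e(t)\|\le\|z(t)-z^*(x(t))\|\le(D+\sqrt2\,\Omega)\varphi(t),\qquad \|x(t)-\xi_j(t)\|\le\sqrt2\,2^j\Omega\varphi(t). \tag{5.12}$$

*(a) Bound on $R$.* Suppose that $R$ is attained at a time $t>0$. The right side of (P1), applied to $x$ and $0$, is continuous and must be nonnegative at $t$. Since $\|\xi_j(t)\|\le R-e^{-a_jt}(R-\|x(0)\|)$, this gives
$$(R-\|x(0)\|)\sum_jk_je^{-a_jt}\le E\varphi(t).$$
The term with $\varphi(t)/2\le2^{-j}<\varphi(t)$ is at least $\gamma\varphi(t)/6$. Thus $R\le D+6E/\gamma$. This also holds if $R$ is attained at $t=0$.

*(b) Bound on $\Omega$.* Suppose $\Omega>0$, and let $(t,h)$ attain it. Abbreviate $\varphi=\varphi(t)$, $\omega=\omega(h)$, and $d=\Omega\varphi\omega$. Let $\theta\le1/2$ be an absolute constant fixed below. If $\varphi\omega\ge\theta$, then $\Omega\le2R/\theta$.

Otherwise $t>h$ and $\varphi(t-h)\le\sqrt2\,\varphi$. The function $d(\cdot,h)$ touches $\Omega\,\omega\,\varphi(\cdot)$ from below at $t$. Hence (P1) gives
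$$-\tfrac12\Omega\omega\varphi^3\le\sum_jk_j\big(\|\xi_j(t)-\xi_j(t-h)\|-d\big)+3E\varphi. \tag{5.13}$$
For every $j$,
$$\|\xi_j(t)-\xi_j(t-h)\|-d\le\Omega\omega\int_0^ta_je^{-a_ju}\big(\varphi(t-u)-\varphi(t)\big)\,du.$$
We have $\sum_jk_ja_je^{-a_ju}\le C\gamma u^{-3/2}$. The substitution $u=(1+t)\lambda$ gives
$$\int_0^tu^{-3/2}\big(\varphi(t-u)-\varphi(t)\big)\,du\le\varphi^2\int_0^1\lambda^{-3/2}\big((1-\lambda)^{-1/2}-1\big)\,d\lambda,$$
and the last integral is finite. So any collection of terms in the sum in (5.13) totals at most $C_2\gamma\Omega\omega\varphi^2$, with $C_2$ absolute.

One term is substantially negative. Choose $j$ with $1/(8\omega)<2^{-j}\le1/(4\omega)$. Integrating $\dot\xi_j$ and using (5.12) gives
$$\|\xi_j(t)-\xi_j(t-h)\|\le2^{1-j}h\,\Omega\varphi\le d/2.$$
This term is therefore at most $-\gamma\Omega\varphi/16$. Dividing (5.13) by $\varphi$, we obtain
$$\gamma\Omega/16\le(C_2+1)\gamma\theta\Omega+3E.$$
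With $\theta=1/(32(C_2+1))$, this gives $\Omega\le96E/\gamma$.

*(c) Conclusion.* In both cases, $\Omega\le C_3(D+E/\gamma)$ with $C_3$ absolute. By (5.12), $E\le D+\sqrt2\,\Omega$. For a sufficiently large absolute $\gamma$, it follows that $R,E,\Omega\le CD$, independently of $T$. Consequently,
$$\sum_jk_j\|x(t)-\xi_j(t)\|\le\gamma\sum_j\min\{2^{1-j}R,\sqrt2\,\Omega\varphi(t)\}\le CD\varphi(t)\log(2+t).$$
Integrating (4.3) over $[t,t+1]$ gives a bound of the same form for $\int_t^{t+1}F(x(s))\,ds$. On this interval, $\|F(x(s))-F(x(t))\|\le\sqrt2(1+\ell_{f_x})\Omega\varphi(t)$. With (5.12), this proves the stated estimates. Since $x$ is bounded and $F(x(t))\to0$, its distance to the zero set tends to zero. ∎

## 6. Results for OFO

We return to (3.1)–(3.3) in the original units. Let $\ell_\psi$ be a Lipschitz constant of $z\mapsto G^\top\nabla\psi(z)$, and assume that $B$, $B_w$, and $C_o$ are nonzero. With induced matrix norms, set
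$$\tau=\frac\epsilon{|\mu(A)|},\qquad \ell=\frac{\|B\|(\|C_o\|+\ell_\psi)}{|\mu(A)|},\qquad \chi=\frac\ell\eta .$$
The controller is
$$\tau\dot x=\frac y\ell-\sum_jk_j(x-\xi_j),\qquad \tau\dot\xi_j=a_j(x-\xi_j). \tag{6.1}$$

**Theorem 6.1** (Primal-dual tracking). There are absolute constants $c,C>0$ such that the following hold.

1. Let $0<\eta\le\ell/3$, and use the design of Theorem 4.7 with $\delta=1/10$. For constant $w$, the loop converges to the regularized saddle point at rate at least $c/(\tau\chi\log\chi)$. Under Assumption 4.4,
$$\limsup_{t\to\infty}\|x(t)-x_t^*\|\le C\tau\chi^2\log\chi\;\frac{\|B_w\|}{\|B\|}\,\bar w .$$
2. Let $0<\eta\le\ell/3$, and let $\mathcal X$ be a closed convex set containing $x(0)$. Subtract its normal cone from the first equation of (6.1) and from $F$. With the design of Theorem 4.8, part 1 holds for the constrained saddle point, with $\log^2\chi$ in place of $\log\chi$.
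3. Let $\eta=0$, let $w$ be constant, and suppose that (3.2) has a primal-dual solution. With the design and initialization of Theorem 4.9, $x(t)$ is bounded and approaches the set of primal-dual solutions.

*Proof.* The plant satisfies the assumptions of Section 4 with
$$c_g=|\mu(A)|,\quad \ell_{g_x}=\|B\|,\quad \ell_{g_w}=\|B_w\|,\quad \ell_{f_z}=\|C_o\|+\ell_\psi,\quad \ell_{f_w}=0,\quad c_f=\eta.$$
Parts 1 and 3 follow from Theorems 4.7 and 4.9.

In part 2, the loop is a Lipschitz perturbation of a maximal monotone inclusion, so it has unique absolutely continuous solutions [8]. The normal cone is monotone. It therefore preserves (P1) and the Lipschitz bound on $x_t^*$. Lemma 5.1 is unchanged, and the proof in Section 5.2 applies as written. ∎

Part 2 covers convex input constraints and, through $\lambda\ge0$, linear inequality constraints on the output. None of the tunings depends on the Lipschitz constant of $\nabla\phi$.

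## 7. Limits of Linear Time-Invariant Control

We again use the units (4.2), and write $\sigma(s)=s/(1+s)$.

### 7.1. The Euclidean Norm

Fix $n\ge2$. Let $\mathsf R$ act as a quarter turn $\mathsf R_2$ on the first two coordinates and as zero on the others. Consider the linear *test plants*
$$\dot z=x-z,\qquad y=-(mI+\alpha\mathsf R)x+\theta\mathsf R(z-x)+w,\qquad |\alpha|\le3,\ |\theta|\le1. \tag{7.1}$$
They belong to $\mathcal P_2(\chi)$ and have $\ell_{f_x}\le5$. Put
$$\Psi(\rho)=\frac{2\rho}\pi\Big(\log\frac1\rho-\frac1{24}\Big).$$

**Theorem 7.1** (Euclidean converse). Let $K$ be an LTI controller, not necessarily channelwise, and let $r>0$. Suppose that for every test plant and every constant $w$, the response from rest satisfies $x(t)-x_0^*=O(e^{-rt})$.

1. We have $\Psi(\rho)\le1/\chi$ for $0<\rho<\min\{r,1/2\}$. Hence $r\le(\pi/2+o(1))/(\chi\log\chi)$.
2. Suppose also that, for $\alpha=\theta=0$, every $v$-Lipschitz disturbance gives $\limsup_t\|x(t)-x_t^*\|\le\Lambda\chi v$. Then $\Lambda\ge(\frac1{3\pi}-o(1))\chi\log\chi$.
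3. If $K=(k_0/s)I$, then $r<2/\chi^2$, and any $\Lambda$ as in part 2 exceeds $\chi^2/2$.

*Proof.* *(a) A forbidden region.* Put $\lambda(s)=\alpha+\theta\sigma(s)$ and $Q_0=(I+mK)^{-1}K$. The transfer matrix from $w$ to $x$ is
$$Q=(I+\lambda Q_0\mathsf R)^{-1}Q_0.$$
By hypothesis, $Q$ and $Q_0$ are analytic on $\operatorname{Re}s>-r$, and $Q_0(0)=I/m$. We work on $\operatorname{Re}s>-\min\{r,1/2\}$, where $|\sigma|\le1$. The identity
$$(I+\lambda Q_0\mathsf R)(I-\lambda Q\mathsf R)=I$$
shows that its first factor is invertible there.

Let $N(s)$ be the leading $2\times2$ block of $Q_0\mathsf R$. The last $n-2$ columns of $Q_0\mathsf R$ vanish, so $I+\lambda N$ is invertible. Every nonzero eigenvalue $\mu$ of $N(s)$ therefore satisfies
$$\operatorname{dist}(1/\mu,[-1,1])>|\operatorname{Im}\sigma(s)|. \tag{7.2}$$
Otherwise we could choose $\theta\in[-1,1]$ and then $\alpha\in[-3,3]$ so that $\lambda(s)=-1/\mu$.

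*(b) A bounded analytic function.* The map $\zeta\mapsto2\zeta/(1+\zeta^2)$ takes the unit disk conformally onto the complement of $(-\infty,-1]\cup[1,\infty)$. Let $\zeta(\mu)$ be its inverse. If $|\zeta(\mu)|=e^{-p}$, then $1/\mu$ lies on the ellipse with semiaxes $\cosh p$ and $\sinh p$. Consequently,
$$\operatorname{dist}(1/\mu,[-1,1])\le\sinh p\le|1/\mu|. \tag{7.3}$$
By (7.2) and the holomorphic functional calculus, $\det\zeta(N(s))$ is analytic and has modulus at most one. Put $U=-\frac12\log|\det\zeta(N)|$. Then (7.2) and (7.3) give $U(s)\ge\operatorname{arsinh}|\operatorname{Im}\sigma(s)|$.

When $\operatorname{Re}s\le0$ and $\operatorname{Im}s=\nu$, we have $|\operatorname{Im}\sigma(s)|\ge|\nu|/(1+\nu^2)$. We also use $\operatorname{arsinh}p\ge p-p^3/6$ and
$$\int_0^\infty\frac{\nu\,d\nu}{(\rho^2+\nu^2)(1+\nu^2)}=\frac{\log(1/\rho)}{1-\rho^2},\qquad \int_0^\infty\frac{\nu\,d\nu}{(1+\nu^2)^3}=\frac14 .$$
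Applying (P2) at $s_0=0$ and at $s_0=\rho$ gives
$$U(0)\ge\Psi(\rho)\quad(0<\rho<\min\{r,\tfrac12\}),\qquad U(\rho)\ge\Psi(\rho)\quad(0<\rho<\tfrac12). \tag{7.4}$$

*(c) Part 1.* The eigenvalues of $N(0)$ are $\pm\mathrm i/m$. Thus $U(0)\le m$ by (7.3), and (7.4) gives $\Psi(\rho)\le m$. For $\rho=a/(\chi\log\chi)$, we have $\chi\Psi(\rho)\to2a/\pi$. This proves the asymptotic bound.

*(d) Part 2.* Let $S=I-mQ_0$. The transfer matrix from $\dot w$ to $x^*_t-x(t)$ is $\chi S(s)/s$, which is stable and strictly proper. Sinusoidal disturbances give $\|S(\mathrm i\nu)\|\le\sqrt2\,\Lambda|\nu|$. By the maximum principle, $\|S(\rho)\|\le1/2$ for $0<\rho\le1/(3\Lambda)$.

For such $\rho$, the singular values of $mN(\rho)$ are at least $1/2$. Hence $U(\rho)\le2m$ by (7.3). If also $\rho<1/2$, then (7.4) gives $\Psi(\rho)\le2/\chi$. The bound on $\Lambda$ follows as in (c).

*(e) Part 3.* Here $Q_0=k_0I/(s+mk_0)$, so $k_0>0$ and $r\le mk_0$. Moreover, $1/\mu=\pm\mathrm i(m+s/k_0)$. At $s=\mathrm i\nu$ with $\nu=\min\{k_0,1\}$, condition (7.2) gives $m>\nu/2$. Since $m\le1/3$, this forces $k_0<2m$. Thus $r<2m^2$. A ramp disturbance gives $\Lambda\ge1/(mk_0)>\chi^2/2$. ∎

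### 7.2. The Maximum Norm

The second logarithm arises because a nonlinear plant can make errors at different frequencies add up.

**Theorem 7.2** (Maximum-norm converse). Suppose that a channelwise LTI controller has rate $r\in(0,1/2]$ on $\mathcal P_\infty(\chi)$. Then, for all but finitely many $\rho\in(0,r)$,
$$\rho\,\lfloor\log_2(1/\rho)\rfloor^2\le24\pi/\chi .$$

*Proof.* Define
$$q_0=\frac{\mathsf k}{1+m\mathsf k},\qquad q=\frac{\mathsf k}{1+(1+m)\mathsf k}.$$
The plants $y=-mx+w$ and $y=-(1+m)x+w$ show that both functions are analytic on $\operatorname{Re}s>-r$, with $q_0(0)=1/m$ and $q(0)=1/(1+m)$. Fix $\rho\in(0,r)$ with $q_0(-\rho)\ne0$. We claim that
$$\sum_{l=1}^\infty\ \sup_{\operatorname{Re}s=-\rho}|\sigma(s)|\,|q(s)|^l\le1. \tag{7.5}$$

*(a) A self-sustaining transient.* Suppose that (7.5) fails. Choose $l_0$, points $s_l=-\rho+\mathrm i\nu_l$, and unimodular numbers $c_l$ such that the numbers
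$$p_l=c_l\sigma(s_l)q(s_l)^l,\qquad 1\le l\le l_0,$$
are nonnegative and have sum greater than one. For $a\in\mathbb R$, connect the controller, from rest, to the chain
$$y_{a,l}=-(1+m)x_{a,l}+x_{a,l+1}+E_{a,l}(t),\qquad \dot z_a=x_{a,1}-z_a,\qquad z_a(0)=0.$$
Here $x_{a,l_0+1}=0$ and $E_{a,l}(t)=e^{-\rho t}\operatorname{Re}\big(c_le^{\mathrm i\nu_l(t-a)}\big)$. The transfer function from $E_{a,l}$ to $x_{a,1}-z_a$ is $\sigma q^l$. Hence, as $t\to\infty$ and uniformly in $a$,
$$x_{a,1}(t)-z_a(t)=e^{-\rho t}\Big(\sum_lp_l\cos\nu_l(t-a)+o(1)\Big).$$
There are therefore $t_0,h>0$ such that
$$x_{a,1}(t)-z_a(t)\ge e^{-\rho t}\qquad\text{if }t\ge t_0\text{ and }|t-a|\le h. \tag{7.6}$$

Add one more channel, $y_\circ=-mx_\circ+E_\circ(t)$, with $E_\circ(t)=e^{-\rho t}$. Its response satisfies $\dot x_\circ\sim-\rho q_0(-\rho)e^{-\rho t}$. After enlarging $t_0$, we have $\dot x_\circ\ne0$ on $[t_0,\infty)$. Add also a plant state $\dot z_\circ=-z_\circ$, with $z_\circ(0)=R\ge e^{t_0}$.

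Given $T>t_0+1$, keep the chains with $a\in h\mathbb Z\cap[0,T]$. Use maximum norms for $x$ and $z$. The assembled system has the form $y=F(x)+E(t)$, where $F$ is linear with log norm $-m$. By (7.6) and the choice of $R$, its trajectory satisfies
$$\|E(t)\|\le e^{-\rho t}\le\|z(t)-z^*(x(t))\|,\qquad 0\le t\le T. \tag{7.7}$$

*(b) Realization by an autonomous plant.* We recover the time from $z_\circ$ at first and from $x_\circ$ later. Choose a Lipschitz map $\vartheta:\mathbb R\to[t_0,T]$ with $\vartheta(x_\circ(t))=t$ on $[t_0,T]$. Let $\vartheta_0(z_\circ)=\log(R/z_\circ)$ on $[Re^{-t_0-1},R]$, extended continuously by constants. With $\lambda=(\vartheta_0(z_\circ)-t_0)_+$, set
$$\Theta(x,z)=(1-\lambda)E(\vartheta_0(z_\circ))+\lambda E(\vartheta(x_\circ)).$$
Along the trajectory, $\Theta=E(t)$ on $[0,T]$. The map $\Theta$ is Lipschitz, and its constant in $z$ is at most $(3+\max_l|\nu_l|)e^{t_0+1}/R$. Choose $R$, independently of $T$, so that this constant is at most one.

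Obtain $\bar\Theta$ by clipping each component of $\Theta$ to magnitude at most $\|z-z^*(x)\|$. The map $\bar\Theta$ is Lipschitz, is $1$-Lipschitz in $z$, and vanishes when $z=z^*(x)$. Thus the plant with output $y=F(x)+\bar\Theta(x,z)$ belongs to $\mathcal P_\infty(\chi)$ and has equilibrium zero.

By (7.7) and uniqueness, its closed-loop trajectory on $[0,T]$ is the one constructed in (a). The rate assumption gives $\|x(t)\|\le CRe^{-rt}$, and hence $|x_{a,1}(T)-z_a(T)|\le3CRe^{-rT}$. For large $T$ this contradicts (7.6). This proves (7.5).

*(c) Summing over frequencies.* By (7.5), $|q|<1$ on $\operatorname{Re}s=-\rho$. The maximum principle gives $|q|\le1$ to the right of that line. Let $P=\lfloor\log_2(1/\rho)\rfloor$. For $0\le j<P$, let $u_j>0$ be the minimum of $-\log|q(-\rho+\mathrm i\nu)|$ over $2^{-j-1}\le\nu\le2^{-j}$.

These frequencies satisfy $\nu\ge\rho$. By (P2) and symmetry in $\nu$,
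$$m\ge\log(1+m)\ge\frac\rho\pi\sum_j2^ju_j. \tag{7.8}$$
On the $j$th interval, $|\sigma|\ge2^{-j-2}$. The largest of a set of distinct powers of two is at least half their sum. Therefore (7.5) gives
$$1\ge\frac1{8e}\sum_{l\ge1}\ \sum_{j:\,lu_j\le1}2^{-j}\ge\frac1{8e}\Big(\sum_j\frac1{2^ju_j}-2\Big).$$
Hence $\sum_j(2^ju_j)^{-1}\le24$. By the Cauchy–Schwarz inequality, $\sum_j2^ju_j\ge P^2/24$. Substitution in (7.8) completes the proof. ∎

*Proof of Theorem 4.6.* The rate in Theorem 4.7 satisfies
$$\lim_{\chi\to\infty}r\chi\log\chi=\frac\pi2\,\frac{(1-\delta)^2\log(1+\delta)}{\beta\delta},$$
and the right side tends to $\pi/2$ as $\delta\to0$. Together with Theorem 7.1, this proves parts 1 and 3. Part 2 follows from Theorems 4.8 and 7.2 and the inclusion $\mathcal P_\infty(\chi)\subset\mathcal P(\chi)$. ∎

**Proposition 7.3** (Finite order fails under weak contraction). No channelwise LTI controller makes $x(t)$ converge to the equilibrium for every constant $w$ and every planar test plant (7.1) with $m=0$ and $\alpha\ne0$.

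*Proof.* Take $\theta=1$. On an eigenvector of $\mathsf R_2$, the transfer function from $w$ to $x$ is the reciprocal of $1/\mathsf k(s)-\mathrm i\sigma(s)-\mathrm i\alpha$. Convergence to the equilibrium forces $1/\mathsf k$ to vanish at zero. Let $b=(1/\mathsf k)'(0)\in\mathbb R$. By the inverse function theorem, for small $\alpha$ the transfer function has a pole at
$$s=\frac{\mathrm i\alpha}{b-\mathrm i}+O(\alpha^2).$$
Its real part is $-\alpha/(1+b^2)+O(\alpha^2)$, which is positive for small $\alpha<0$. ∎

## 8. Conclusion

For contracting plants with Lipschitz couplings and contracting reduced models, the quadratic slowdown of low-gain control comes from the integrator. A bank of washout filters reduces the closed-loop time constant to $(2/\pi+o(1))\tau\chi\log\chi$ in the Euclidean norm, and to order $\tau\chi\log^2\chi$ in arbitrary norms. Both values are optimal within the LTI classes of Theorem 4.6. An infinite bank handles weakly contracting reduced models that have an equilibrium.

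The converse results are worst-case statements. They do not cover clocked or nonlinear controllers, or special subclasses such as gradient flows. The sharp constant for the maximum norm, the multivariable version of Theorem 7.2, and the optimal rates for other $\ell_p$ norms remain open.
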